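# Sharp asymptotics of the duality gap for constrained robust sums of random affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\mathcal H$-robust sum of a family of functions is the supremum of its partial sums over the index sets in $\mathcal H$. Dinh, Goberna, Long and Volle characterized the absence of a duality gap when such a sum is minimized under conic constraints. We determine the typical size of the gap for $N$ independent, identically distributed affine functions on a fixed space $\mathbb R^n$. The family $\mathcal H$ consists of all nonempty index sets, or of those of cardinality $\lfloor\alpha N\rfloor$, and the feasible set is closed, convex and contains no line. We assume a constraint qualification, regularity of the density of the coefficients, and a condition of strict complementarity type at the solution of the expected problem. Let $d$ be the dimension of the smallest face of the feasible set containing that solution. If $d\ge1$, then $N$ times the gap is $\frac{3d^2}{2\pi^2\rho}\log^2N$ plus an asymptotically Gaussian term of order $\log^{3/2}N$, where $\rho$ is an explicit density value. If $d=0$, then $N$ times the gap is bounded in probability. As special cases we obtain the exact constant and the limit law of the integrality gap for random knapsack problems and for nondegenerate Gaussian 0-1 linear and semidefinite programs.

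**Keywords** Partial robust sums · Duality gap · Conic constraints · Random 0-1 programs · Central limit theorem

**Mathematics Subject Classification** 90C46 · 49N15 · 90C10 · 60F05

## 1 Introduction

Let $(f_i)_{i\in I}$ be a family of functions on a space $X$ and let $\mathcal H$ be a family of nonempty finite subsets of $I$. In [5], the function
$$\sum_{i\in I}^{\mathcal H}f_i:=\sup_{J\in\mathcal H}\sum_{j\in J}f_j$$
is called the *$\mathcal H$-robust sum*. The family $\mathcal F(I)$ of all nonempty finite subsets gives the robust sum of [6], and the family $\mathcal H_m$ of all subsets of cardinality $m$ gives the sum of the $m$ largest values. Given a map $G$, a convex cone $S$ and a linear perturbation $x^*$, the problem
$$(\mathrm{RP}_{x^*})\qquad \inf\Big\{\sum_{i\in I}^{\mathcal H}f_i(x)-\langle x^*,x\rangle:\ G(x)\in-S\Big\}$$
is paired in [5] with a dual $(\mathrm{RD}_{x^*})$ in which a single set $J\in\mathcal H$ is selected. For closed convex data, the duality gap is the vertical distance over $x^*$ between the *qualifying set*
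$$\mathcal Q=\bigcup_{J\in\mathcal H}\sum_{j\in J}\operatorname{epi}f_j^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^*$$
and its closed convex hull (see [5, Proposition 3]). The duality theorems of [5] say when this distance is zero. But $\mathcal Q$ is a union over $J$, and has no reason to be convex. We ask how large the distance typically is, and which feature of the constraints determines it.

We answer this for $N$ random affine functions on $\mathbb R^n$, with $n$ fixed and $\mathcal H=\mathcal F(I)$ or $\mathcal H=\mathcal H_{\lfloor\alpha N\rfloor}$. Under the assumptions of Subsection 2.2, the constraints act through two numbers. One is the dimension $d$ of the smallest face of the feasible set containing the solution of the expected problem. The other is the density $\rho$ of the values of the $f_i$ at that solution, taken at the level where indices enter the sum. For $d\ge1$, the gap $\Delta_N$ satisfies
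$$\frac{N\Delta_N-\dfrac{3d^2}{2\pi^2\rho}\log^2N}{\log^{3/2}N}\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{27\,\zeta(3)\,d^3}{2\pi^6\rho^2}\Big).\tag{1}$$
For $d=0$, $N\Delta_N$ is bounded in probability. Thus only the flat directions of the feasible set produce logarithms. The convergence is in distribution; we make no claim about expectations or about growing $n$.

As an illustration, let $f_i(x)=b_i+\langle a_i,x\rangle$, $G(x)=-x$ and $S=\mathbb R^n_+$. Then the dual problem is
$$\max\Big\{\sum_{j\in J}b_j:\ J\in\mathcal H,\ \sum_{j\in J}a_j\ge x^*\Big\},$$
and the primal value is that of its linear relaxation. So $\Delta_N$ is an integrality gap, and the closest earlier results belong to the probabilistic analysis of 0-1 programs. Table 1 lists them.

| Paper | Year | Data | $n$ | Estimate of the gap |
|---|---|---|---|---|
| [11] | 1982 | uniform | 1 | $O(\log^2N/N)$ |
| [9] | 1984 | uniform | 1 | $\Omega(\log^2N/N)$ |
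| [7] | 1989 | uniform | fixed | $O(\log^2N/N)$ |
| [2] | 2023 | Gaussian | may grow | $O(n^{2.5}(n+\log N)^2/N)$ |
| [3] | 2023 | log-concave, discrete | may grow | $\mathrm{poly}(n)\log^2N/N$ |

**Table 1**

These works treat linear constraints and give orders of magnitude. To our knowledge, neither the leading constant nor a limit law was known, even for the knapsack problem with one constraint.

Several ingredients of our proof are borrowed. Repairing a rounded solution by exchanging indices of small reduced cost goes back to [11] and [7]. Counting cheap exchanges appears in [9] and [4], and second moment estimates for subset sums in [11] and [10]. The weighting of subsets in Section 4 is the one used for random partitions in [8].

The sharp constant requires two further steps. First, indices must be exchanged both into and out of the sum, although conditioning on the optimum makes the included ones dependent, a difficulty pointed out in [2]. Proposition 3 deals with it. Second, cheap exchanges must be counted for the given sample, since their expected number yields a wrong constant (Remark 1).

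Section 2 fixes the notation and the assumptions. Section 3 rewrites the gap as a subset sum problem and compares its data with a Poisson process. Section 4 proves (1), and Section 5 specializes it to 0-1 programs.

## 2 Preliminaries

### 2.1 Basic notations

We write $|\cdot|$ for the Euclidean norm, and also for the cardinality or the measure of a set. The orthogonal projection onto a subspace $L$ is $P_L$. For a closed convex set $A$, $\delta_A^*$ is its support function and $\mathcal N_A(x)$ is its normal cone at $x$. "W.h.p." means with probability tending to one as $N\to\infty$, and $O_P$, $o_P$ denote orders in probability. The letters $c,C$ stand for positive constants independent of $N$, which may change from line to line.

We use two published results.

- **(R1)** [1]. A sum of $j$ independent random vectors in $\mathbb R^n$, with densities bounded by $M$, has a density bounded by $M(e/j)^{n/2}$.
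- **(R2)** [12]. If random convex functions on $\mathbb R^k$ converge in probability at each point to a finite deterministic function, then they converge in probability uniformly on compact sets.

Let $A\subset\mathbb R^n$ be closed and convex and let $\bar u\in\mathcal N_A(\bar x)$. We call $(\bar x,\bar u)$ *regular of flat dimension $d$* if there is $r>0$ with the following property. For every pair $(x,u)$ within distance $r$ of $(\bar x,\bar u)$ with $u\in\mathcal N_A(x)$, some $d$-dimensional subspace $L$ satisfies
$$x+v\in A\quad(v\in L,\ |v|\le r),\qquad \langle u,x-x'\rangle\ge r\,\frac{\operatorname{dist}(x'-x,L)^2}{1+|x'-x|}\quad(x'\in A).\tag{2}$$
Then $u\perp L$, and $d$ is the dimension of the smallest face of $A$ containing $\bar x$.

*Property 1* The pair $(\bar x,\bar u)$ is regular in each of the following cases.

(a) $A$ is a polyhedron and $\bar u\in\operatorname{ri}\mathcal N_A(\bar x)$.

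(b) $A$ is the cone of positive semidefinite matrices and $\bar x-\bar u$ is nonsingular. Here $d=\ell(\ell+1)/2$, with $\ell=\operatorname{rank}\bar x$.

*Proof.* (a) For $x\in A$ near $\bar x$, $\mathcal N_A(x)$ is a face of $\mathcal N_A(\bar x)$. If it contains a point $u$ near $\bar u$, it is the whole cone, so $x$ and $\bar x$ have the same active constraints. Let $g_l$ be their outer normals and $L=\{g_l\}^\perp$. The first condition in (2) is clear. For a small fixed $c$ we have $u-c\sum_lg_l\in\mathcal N_A(x)$. Hence $\langle u,x-x'\rangle\ge c\sum_l|\langle g_l,x'-x\rangle|$, which dominates a multiple of $\operatorname{dist}(x'-x,L)$. Since this distance is at most $|x'-x|$, the second condition follows.

(b) Nearby pairs have the same complementary ranks, and their nonzero eigenvalues stay away from $0$. Split the matrices into blocks along the range and the kernel of $x$, and let $L$ be the first diagonal block. The first condition is again clear. For $x'\in A$ we have $\langle u,x-x'\rangle\ge c\operatorname{tr}x'_{22}$ and
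$$\operatorname{dist}(x'-x,L)^2=2|x'_{12}|^2+|x'_{22}|^2\le2\operatorname{tr}x'\,\operatorname{tr}x'_{22}\le C(1+|x'-x|)\operatorname{tr}x'_{22}.\qquad\square$$

*Property 2* Suppose that $A$ contains no line and that $(\bar x,\bar u)$ is regular. There exist $g\in\mathbb R^n$ and $C$ such that, for all $(x,u,L)$ as in (2) and all $N$, the function $\Pi(e):=\sup_{x'\in A}\langle Nu-e,x'-x\rangle$ satisfies:

(a) $\Pi(e)\ge r|P_Le|$;

(b) $\Pi(e+\varepsilon g)\le C\varepsilon$ whenever $|P_Le|\le\varepsilon/2$ and $|e|^2\le2rN\varepsilon$.

*Proof.* For (a), take $x'-x\in L$ in the supremum. As $A$ contains no line, the cone $\operatorname{dom}\delta_A^*$ has nonempty interior [13, Corollary 13.4.2]. So $\delta_A^*$ is bounded on a unit ball, whose center we call $-g$. This gives $\langle g,v\rangle\ge|v|-C$ for all $v\in A-x$. With $\delta=\operatorname{dist}(v,L)$,
$$\langle Nu-e-\varepsilon g,v\rangle\le-\frac{Nr\delta^2}{1+|v|}+|e|\delta+|P_Le||v|-\varepsilon|v|+C\varepsilon .$$
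The first two terms add up to at most $|e|^2(1+|v|)/(4rN)\le\varepsilon(1+|v|)/2$, and (b) follows. $\square$

### 2.2 The random problem and its robust dual

Let $I=\{1,\dots,N\}$ and $f_i(x)=b_i+\langle a_i,x\rangle$, where the $(b_i,a_i)$ are independent copies of a random vector $(b,a)\in\mathbb R\times\mathbb R^n$. Let $x^*=N\beta$, with $\beta\in\mathbb R^n$ fixed.

Throughout, $A:=G^{-1}(-S)$ is fixed, nonempty and contains no line. We assume that the $S$-epigraph of $G$ is closed and convex and that $\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^*$ is closed. By [5, Property 2], $\delta_A^*=\min_{\lambda\in S^+}(\lambda G)^*$. Since $f_j^*$ equals $-b_j$ at $a_j$ and $+\infty$ elsewhere, the dual of [5] becomes
$$(\mathrm{RD}_{x^*})\qquad\max_{J\in\mathcal H}\ \inf_{x\in A}\Big\{\sum_{j\in J}f_j(x)-\langle x^*,x\rangle\Big\}.$$
We put $\Delta_N:=\inf(\mathrm{RP}_{x^*})-\sup(\mathrm{RD}_{x^*})$. Two families $\mathcal H$ are treated at once, by means of the following notation, where $0<\alpha<1$ and $m=\lfloor\alpha N\rfloor$.

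| Case | $\mathcal H$ | $k$ | $\hat a$ | $\hat A$ | $\hat x^*$ | $\hat\beta$ | $V$ |
|---|---|---|---|---|---|---|---|
| (F) | $\mathcal F(I)$ | $n$ | $a$ | $A$ | $x^*$ | $\beta$ | $\mathbb R^n$ |
| (M) | $\mathcal H_m$ | $n+1$ | $(a,1)$ | $A\times\mathbb R$ | $(x^*,m)$ | $(\beta,\alpha)$ | $\mathbb R^n\times\mathbb Z$ |

The group $V$ carries Lebesgue measure, multiplied in case (M) by counting measure. In that case we identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. For $y\in\mathbb R^k$, let
$$h_N(y):=\sum_{i\in I}(b_i+\langle\hat a_i,y\rangle)^+-\langle\hat x^*,y\rangle,\qquad h(y):=\mathbb E(b+\langle\hat a,y\rangle)^+-\langle\hat\beta,y\rangle .$$
In case (M), minimizing $h_N$ in the last variable gives the objective of $(\mathrm{RP}_{x^*})$. In case (F), $h_N$ equals that objective wherever some $f_i$ is positive. We assume:

**(H1)** $(b,a)$ has a density $p$ with $p(b,a)\le Ce^{-(|b|+|a|)/C}$.

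**(H2)** $h$ has a minimizer $\bar y$ on $\hat A$. The joint density $q_{t,y}(a):=p(t-\langle\hat a,y\rangle,a)$ of $b+\langle\hat a,y\rangle$ and $a$ satisfies, for $(t,y)$ near $(0,\bar y)$,
$$\int|q_{t,y}-q_{0,\bar y}|\,da\le C(|t|+|y-\bar y|),\qquad\text{and}\qquad \rho:=\int q_{0,\bar y}\,da>0 .$$

**(H3)** With $\bar x$ the $\mathbb R^n$-component of $\bar y$ and $\bar u:=-\nabla h(\bar y)\in\mathcal N_A(\bar x)$, the pair $(\bar x,\bar u)$ is regular of flat dimension $d$.

Let $\nu(da):=q_{0,\bar y}(a)\,da$. Since $\nu$ has a density, the matrix $\int\hat a\hat a^\top d\nu$ is positive definite.

## 3 The duality gap as a subset sum problem

For $z\in\mathbb R^k$, let $y(z)$ be the projection of $z$ onto $\hat A$ and let $u(z):=z-y(z)\in\mathcal N_{\hat A}(y(z))$. Both maps are 1-Lipschitz. Put $\bar z:=\bar y+\bar u$ and
$$Z_N:=\{z:\ -Nu(z)\in\partial h_N(y(z))\}.$$
Thus $Z_N$ consists of the sums $y+u$, where $y$ minimizes $h_N$ on $\hat A$ and $u$ is a normalized multiplier. It is closed. It is convex because, by Fenchel duality, the pairs $(y,u)$ form a product of two convex sets.

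**Proposition 1** *W.h.p. $Z_N\ne\emptyset$, and $\sup_{z\in Z_N}|z-\bar z|=O_P(N^{-1/2})$.*

*Proof.* Let $\kappa(t,s):=(t+s)^+-t^+-s1_{\{t>0\}}$. Then $0\le\kappa(t,s)\le|s|1_{\{|t|\le|s|\}}$ and $\int\kappa(t,s)\,dt=s^2/2$. We have
$$h_N(\bar y+v/\sqrt N)-h_N(\bar y)=\Phi_N(v)+\langle W_N,v\rangle-\sqrt N\langle\bar u,v\rangle,\tag{3}$$
where $W_N:=N^{-1/2}(\nabla h_N(\bar y)+N\bar u)=O_P(1)$ and
$$\Phi_N(v):=N^{-1/2}\sum_i\kappa\big(\sqrt N(b_i+\langle\hat a_i,\bar y\rangle),\langle\hat a_i,v\rangle\big).$$
By (H1), (H2) and dominated convergence,
$$\mathbb E\Phi_N(v)=\iint\kappa(t,\langle\hat a,v\rangle)\,q_{t/\sqrt N,\bar y}(a)\,da\,dt\to\frac12\int\langle\hat a,v\rangle^2d\nu ,$$
while $\operatorname{Var}\Phi_N(v)=O(N^{-1/2})$. By (R2), $\Phi_N$ converges in probability, locally uniformly, to this positive definite form.

The last term of (3) is nonnegative for feasible $v$. By convexity, minimizers therefore exist w.h.p., and all of them have $v=O_P(1)$. Finally, (3) shows that their multipliers satisfy $\sqrt N(\bar u-u)\in\partial\Phi_N(v)+W_N$, and the right-hand side is bounded in probability. $\square$

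Let $z_N^\circ$ be the element of least norm of $Z_N$. Let $z_N$ be the nearest point to it in the grid $N^{-1}\mathbb Z^k$, ties being broken by a fixed rule. Put $R:=\log^3N$. For a grid point $z$ define
$$t_i:=N(b_i+\langle\hat a_i,y(z)\rangle),\qquad s_i:=-\operatorname{sgn}(t_i)\,\hat a_i,\qquad J_z:=\{i:t_i>0\},$$
$$e_z:=\sum_{i\in J_z}\hat a_i-\hat x^*+Nu(z)\in V,\qquad \omega_z:=\{(t_i,a_i):|t_i|\le R\}.$$
Almost surely no $t_i$ vanishes. For a set $D$ of indices, or of points of a configuration $\omega$, write $t(D):=\sum_D|t_i|$ and $s(D):=\sum_Ds_i$. We abbreviate $\omega_N:=\omega_{z_N}$ and $e_N:=e_{z_N}$. Finally, let
$$\Pi_z(e):=\sup_{y'\in\hat A}\langle Nu(z)-e,\ y'-y(z)\rangle .$$
On $\mathbb R^n$ this is the function of Property 2, and in case (M) it is $+\infty$ elsewhere. For $z$ near $\bar z$, let $L_z$ be the subspace given by (2).

**Proposition 2** *W.h.p. some $t_i$ at $z=z_N$ exceeds $R$, and*
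$$N\Delta_N=\min_{D\subset I,\ D\ne J_z}\big\{t(D)+N\Pi_z(e_N+s(D))\big\}+O(|e_N|).\tag{4}$$

*Proof.* By (H2), with positive probability $b+\langle\hat a,\cdot\rangle$ exceeds a positive constant on a fixed neighborhood of $\bar y$. W.h.p. this holds for some index $i$. With Proposition 1, this gives the first claim. It also shows that $\inf(\mathrm{RP}_{x^*})=\min_{\hat A}h_N$ in case (F), since the two convex objectives then agree near a minimizer of $h_N$.

Write $y=y(z)$, $u=u(z)$ and $y^\circ=y(z_N^\circ)$. As $\nabla h_N(y)=e_N-Nu$ and $\langle u,y^\circ-y\rangle\le0$,
$$0\le h_N(y)-h_N(y^\circ)\le\langle e_N,y-y^\circ\rangle\le k|e_N|/N .$$
For $J=J_z\triangle D$, the affine function $y'\mapsto\sum_{j\in J}(b_j+\langle\hat a_j,y'\rangle)-\langle\hat x^*,y'\rangle$ has value $h_N(y)-t(D)/N$ at $y$ and gradient $e_N+s(D)-Nu$. Its infimum on $\hat A$ is therefore
$$h_N(y)-t(D)/N-\Pi_z(e_N+s(D)).$$
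For $J\in\mathcal H$ this is the dual objective at $J$. In case (M) it is $-\infty$ when $|J|\ne m$. Maximizing over nonempty $J$ gives (4). $\square$

Let $\Pr_0$ be the law of the Poisson process $\omega$ on $[-R,R]\times\mathbb R^n$ with intensity $dt\,\nu(da)$. When $d\ge1$, put
$$T:=\frac{3d\log N}{\pi^2\rho},\qquad\Lambda(\omega):=\sum_{\omega}\log\big(1+e^{-|t_i|/T}\big),\qquad\Gamma(\omega):=T\big(d\log N-\Lambda(\omega)\big).$$
We shall use the classical integrals
$$\int_0^\infty\log(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12},\qquad\int_0^\infty\log^2(1+e^{-t})\,dt=\frac{\zeta(3)}4 .\tag{5}$$

**Proposition 3** *(i) $e_N=O_P(1)$.*

*(ii) Let $\mathcal B_{N,z}$ be measurable sets of pairs $(\omega,e)$, indexed by the grid points near $\bar z$. If, for every $M$,*
$$\sup_z\int_{e\in V,\,|e|\le M}\Pr\nolimits_0\big((\omega,e)\in\mathcal B_{N,z}\big)\,de\to0,$$
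*then w.h.p. $(\omega_N,e_N)\notin\mathcal B_{N,z_N}$.*

*(iii) If $d\ge1$, then $T^{-1/2}\big(\Lambda(\omega_N)-\pi^2\rho T/6\big)\Rightarrow\mathcal N(0,\rho\,\zeta(3)/2)$.*

*Proof.* Fix $K$ and let $W$ be the set of grid points within $K/\sqrt N$ of $\bar z$, so that $|W|\le CN^{k/2}$. The event $\Omega_N:=\{\max_i|\hat a_i|\le\log^2N\}$ holds w.h.p. by (H1). By Proposition 1, we may work on $\{z_N\in W\}\cap\Omega_N$ and let $K\to\infty$ at the end. The estimates below are uniform in $z\in W$.

*The law at a fixed grid point.* The process $\omega_z$ comes from $N$ independent trials, each succeeding with probability $O(R/N)$. Its intensity is $q_{t/N,y(z)}(a)\,dt\,da$. By (H2) and the Poisson approximation of the binomial law,
$$d_{TV}(\text{law of }\omega_z,\ \Pr\nolimits_0)=O(R/\sqrt N).\tag{6}$$
Call a point *central* if $|t_i|\le2k|\hat a_i|$, and let $Y(\omega):=1+\sum|\hat a_i|$, the sum being over the central points of $\omega$. By (H1), every moment of $Y$ is bounded under both laws in (6).

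We discard the exponentially unlikely case $|\omega_z|>N/2$ and condition on $\omega_z$. The other indices are then independent and identically distributed. By (H2), each has $t_i>R$ with a probability in $[c,1-c]$, and given this, $a_i$ has a density bounded by $C$. The number of such indices is binomial. It exceeds $cN$ except with probability $e^{-cN}$, and takes each value with probability at most $CN^{-1/2}$. Hence (R1) gives
$$\Pr(e_z\in U\mid\omega_z)\le CN^{-k/2}|U|+e^{-cN}\qquad(U\subset V\text{ measurable}).\tag{7}$$

*The event $z_N=z$.* As $Z_N$ is convex, $z_N=z$ holds exactly when the element of least norm of $Z_N\cap B(z,2k/N)$ exists and lies in the grid cell of $z$. So this event depends only on $\partial h_N$ on the ball $B(y(z),2k/N)$. Noncentral affine functions keep their sign on that ball, and on $\Omega_N$ all central points belong to $\omega_z$ when $N$ is large. There are two consequences.

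First, on $\{z_N=z\}\cap\Omega_N$, comparing $\nabla h_N(y(z))$ with $-Nu(z_N^\circ)\in\partial h_N(y(z_N^\circ))$ gives $|e_z|\le kY(\omega_z)$. Define $w_z(\omega):=\Pr(z_N=z,\ \Omega_N\mid\omega_z=\omega)$ by completing $\omega$ with independent points having $|t_i|>R$, and set $w_z(\omega):=0$ if $|\omega|>N/2$. By (7),
$$w_z(\omega)\le CN^{-k/2}\,Y(\omega)^k.\tag{8}$$
Second, $w_z(\omega)$ does not change when the $t_i$ of a noncentral point is moved, provided that it keeps its sign and the point remains noncentral.

(i) Summing (8) over $W$, the probability that $Y(\omega_N)>M$ on our event is at most $C\sup_z\mathbb E[Y(\omega_z)^k;\,Y(\omega_z)>M]+o(1)\le C/M+o(1)$. So $Y(\omega_N)$ is bounded in probability, and so is $e_N$.

(ii) By (7), the probability that $z_N\in W$, $|e_N|\le M$ and $(\omega_N,e_N)\in\mathcal B_{N,z_N}$ is at most
$$\sum_{z\in W}CN^{-k/2}\int_{|e|\le M}\Pr\big((\omega_z,e)\in\mathcal B_{N,z}\big)\,de+o(1).$$
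This tends to zero by (6) and the hypothesis. Now use (i).

(iii) Let $\phi(\omega)$ be a bounded continuous function of $T^{-1/2}(\Lambda(\omega)-\pi^2\rho T/6)$, and let $\bar\phi$ be the mean of that function under $\mathcal N(0,\rho\zeta(3)/2)$. Put $w:=\sum_{z\in W}w_z\le CY^k$. By (6), (8) and the Cauchy–Schwarz inequality,
$$\mathbb E[\phi(\omega_N);\,z_N\in W,\,\Omega_N]=\mathbb E_0[\phi w]+o(1).\tag{9}$$

Let $\mathcal G$ be generated by all the $a_i$, the signs of all the $t_i$, and the points with $|t_i|\le T^{1/4}$. The $\mathcal G$-measurable event that $2k|\hat a_i|<T^{1/4}$ for all points has $\Pr_0$-probability tending to one. On it, $w$ is $\mathcal G$-measurable, by the second consequence above.

Given $\mathcal G$, the remaining values $|t_i|$ are independent and uniform on $(T^{1/4},R]$. Their number is $2\rho(R-T^{1/4})+O_P(\sqrt R)$. By (5), $\Lambda$ has conditional mean $\pi^2\rho T/6+O_P(T^{1/4})$ and conditional variance $(1+o_P(1))\rho\zeta(3)T/2$. Its terms are bounded, so the central limit theorem gives $\mathbb E_0[\phi\mid\mathcal G]\to\bar\phi$ in probability.

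Since $w$ is uniformly integrable, $\mathbb E_0[\phi w]=\bar\phi\,\mathbb E_0w+o(1)$. By (9) with $\phi=1$, $\mathbb E_0w=\Pr(z_N\in W,\Omega_N)+o(1)$. Letting $K\to\infty$ finishes the proof. $\square$

## 4 Limit law of the duality gap

By (4) and Property 2, a good dual solution needs $P_{L_z}s(D)$ to hit a target of volume roughly $N^{-d}$. We show that the least cost $t(D)$ of doing so is $\Gamma(\omega_N)+o_P(T^{3/2})$. The next result gives the upper bound.

**Proposition 4** *Let $d\ge1$ and $\eta,M>0$. With $\Pr_0$-probability tending to one, uniformly over the $d$-dimensional subspaces $L\subset\mathbb R^n$ and over $e\in V$ with $|e|\le M$, there is $D\subset\omega$ such that*
$$t(D)\le\Gamma(\omega)+\eta T^{3/2},\qquad e+s(D)\in\mathbb R^n,\qquad|P_L(e+s(D))|\le\frac1N,\qquad|e+s(D)|\le\sqrt T .$$

*Proof.* Given the $t_i$, the $a_i$ are independent with law $\nu/\rho$. By (H1), $P_La_i$ has a density bounded by a constant independent of $L$. Choose $C_1$ with $\nu(|a|\le C_1)>0$, and then $c_0>0$ with
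$$\int_{|a|\le C_1}|\langle\hat a,v\rangle|\,d\nu\ge2c_0\qquad\text{for all unit vectors }v\in\mathbb R^k.$$
Put $\delta:=\eta/(3\rho+2)$. Split $\omega$ into three independent parts $\omega^1,\omega^2,\omega^3$, according as $|t_i|$ lies in $[0,T^{1/4}]$, in $(T^{1/4},\delta\sqrt T]$, or beyond.

W.h.p. $\omega^1\cup\omega^2$ has at most $3\rho\delta\sqrt T$ points. Then $t(\omega^1\cup\omega^2)=O(T)$, and $\Gamma_3:=\Gamma(\omega^3)$ satisfies $\Gamma_3\le\Gamma(\omega)+3\rho\delta T^{3/2}$. The cost requirement is therefore met by every set whose part in $\omega^3$ belongs to
$$\mathcal D_0:=\{D\subset\omega^3:\ \Gamma_3\le t(D)\le\Gamma_3+\delta T^{3/2}\}.$$
Let $\mu(D):=\exp(-\Lambda(\omega^3)-t(D)/T)$. This is the law of a random subset of $\omega^3$ which contains each point independently, with probability $\theta_i=(1+e^{|t_i|/T})^{-1}$. Both $\mu$ and $\mathcal D_0$ depend only on the $t_i$, and
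$$\mu(D)\le N^{-d}\qquad(D\in\mathcal D_0).\tag{10}$$

*Step 1: many sets have a small sum.* Under $\mu$, the vector $\Xi:=T^{-1/2}\big((t(D)-\Gamma_3)/T,\ s(D)\big)$ has independent summands. We estimate its moments, which are sums over the Poisson process.

By (5) and Chebyshev's inequality, both $\sum\theta_i|t_i|/T$ and $\Lambda(\omega^3)$ equal $\pi^2\rho T/6+O_P(\sqrt T)$. So does $\Gamma_3/T$, because $d\log N=\pi^2\rho T/3$. The sum $\sum\theta_is_i$ is centered, by the symmetry $t\mapsto-t$, and has variance $O(T)$. Hence the $\mu$-mean of $\Xi$ is $O_P(1)$.

The $\mu$-covariance of $\Xi$ converges in probability to the positive definite matrix
$$\iint\frac{e^{|t|}}{(1+e^{|t|})^2}\,\big(|t|,-\operatorname{sgn}(t)\hat a\big)^{\otimes2}\,dt\,\nu(da).$$
The third absolute moments of the summands add up to $O_P(T^{-1/2})$. Lyapunov's theorem, whose conclusion is uniform over convex sets, shows that the $\mu$-measure of
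$$\mathcal D_1:=\{D\in\mathcal D_0:\ |s(D)|\le c_0\delta\sqrt T\}$$
is bounded away from zero in probability. In particular, $\mu(\mathcal D_1)\ge1/T$ w.h.p.

*Step 2: these sums are well spread.* Partition $V$ into unit cubes of dimension $n$. Only $O(T^{k/2})$ cubes meet the ball of radius $c_0\delta\sqrt T$. So there is $\mathcal D_2\subset\mathcal D_1$, with $\mu(\mathcal D_2)\ge cT^{-1-k/2}$, whose sums $s(D)$ lie in one cube. Consider
$$\mathcal C:=\sum_{D,D'\in\mathcal D_0}\mu(D)\mu(D')\,1_{\{|P_L(s(D)-s(D'))|\le1/N\}}.$$
Given the $t_i$, each event with $D\ne D'$ has probability at most $CN^{-d}$. The diagonal contributes at most $N^{-d}$, by (10). Markov's inequality gives $\mathcal C\le TN^{-d}$ w.h.p.

Partition $L$ into cubes of diameter $1/N$. Let $U$ be the union of those containing some $P_Ls(D)$ with $D\in\mathcal D_2$. By the Cauchy–Schwarz inequality, there are at least $\mu(\mathcal D_2)^2/\mathcal C$ of them. Therefore
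$$|U|\ge cT^{-3-k}.\tag{11}$$

*Step 3: coarse correction.* Consider the zonotope $\sum[0,s_i]$, the sum being over the points of $\omega^2$ with $|a_i|\le C_1$. Its support function, divided by $\delta\sqrt T$, converges in probability to $\int_{|a|\le C_1}|\langle\hat a,\cdot\rangle|\,d\nu$. By (R2), the zonotope w.h.p. contains the ball of radius $c_0\delta\sqrt T$.

Fix $D^*\in\mathcal D_2$. Then $-s(D^*)=\sum\lambda_is_i$ with $\lambda_i\in[0,1]$. Taking a vertex of the set of solutions, we may assume that at most $k$ of the $\lambda_i$ are fractional. Rounding them down gives $D^2\subset\omega^2$ with $|s(D^*)+s(D^2)|\le k(C_1+1)$.

Put $e':=e+s(D^2)$. There is a constant $C_2$ such that $|e'+s(D)|\le C_2$ for all $D\in\mathcal D_2$. In case (M), the last coordinate of $e'+s(D)$ is an integer $j$ independent of $D\in\mathcal D_2$. In case (F), put $j=0$. The set $U':=-P_Le'-U$ lies in the ball of radius $C_2+1$.

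*Step 4: fine correction.* Condition on $\omega^2$, on $\omega^3$ and on the $t_i$ of $\omega^1$. W.h.p. the number of points of each sign in $\omega^1$ is of order $T^{1/4}$. Fix a large integer $\ell$. Call $D^1\subset\omega^1$ *admissible* if it has $\ell+j^+$ points with $t_i>0$ and $\ell+j^-$ points with $t_i<0$. The number $n_1$ of admissible sets is at least $cT^{\ell/2}$. In case (M), the last coordinate of $s(D^1)$ is $-j$.

The $\mathbb R^n$-component of $s(D^1)$ is a sum of $\ell$ independent differences $a-a'$ and of $|j|\le C_2$ further terms $\pm a$. The density of $a-a'$ is continuous and positive at $0$. So, for $\ell$ large, this component has a density bounded below on the ball of radius $C_2+2$. Consequently $P_Ls(D^1)\in U'$ has probability at least $c|U'|$, uniformly in $L$.

Let $Z$ count the admissible sets for which this event occurs. Disjoint sets give independent events. Two distinct admissible sets each have a point outside the other, so both events occur with probability at most $C|U'|^2$. The proportion of intersecting pairs is $O(T^{-1/4})$. Hence
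$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac C{n_1|U'|}+CT^{-1/4},$$
which tends to zero by (11) if $\ell\ge2k+8$.

Thus, w.h.p., some admissible $D^1$ has $-P_L(e'+s(D^1))\in U$. This point is within $1/N$ of $P_Ls(D^3)$ for some $D^3\in\mathcal D_2$. The set $D=D^1\cup D^2\cup D^3$ meets the first three requirements. It also meets the fourth, since $|e+s(D)|\le C_2+|s(D^1)|=O_P(\log T)$. $\square$

**Theorem 1 (Limit law of the duality gap)** *In the setting of Subsection 2.2, in case (F) or (M), assume (H1)–(H3).*

*(i) If $d\ge1$, then (1) holds. In particular, $N\Delta_N/\log^2N\to3d^2/(2\pi^2\rho)$ in probability.*

*(ii) If $d=0$, then $N\Delta_N=O_P(1)$.*

*Proof.* (i) We claim that
$$N\Delta_N=\Gamma(\omega_N)+o_P(T^{3/2}).\tag{12}$$
The error term in (4) is $O_P(1)$, by Proposition 3(i). Fix $\eta>0$.

$[\ge]$ Suppose that the minimum in (4) is at most $\Gamma(\omega_N)-\eta T^{3/2}$. As $\Gamma\le CT^2<R$, a minimizing $D$ consists of points of $\omega_N$. By Property 2(a), $(\omega_N,e_N)$ then belongs to $\mathcal B_{N,z_N}$, where $\mathcal B_{N,z}$ is the set of pairs $(\omega,e)$ for which some $D\subset\omega$ satisfies
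$$t(D)\le\Gamma(\omega)-\eta T^{3/2},\qquad|P_{L_z}(e+s(D))|\le CT^2/N .$$
Since $\sum_{D\subset\omega}e^{-t(D)/T}=e^{\Lambda(\omega)}$, at most $N^de^{-\eta\sqrt T}$ sets satisfy the first inequality. So, for every $\omega$, the points $e$ with $|e|\le M$ and $(\omega,e)\in\mathcal B_{N,z}$ have measure at most $CT^{2d}e^{-\eta\sqrt T}\to0$. By Proposition 3(ii), our supposition fails w.h.p.

$[\le]$ Let $\varepsilon:=T/(rN)$ and let $g$ be as in Property 2. Now let $\mathcal B_{N,z}$ be the set of pairs $(\omega,e)$ for which no set $D$ as in Proposition 4 exists for $L_z$ and $e-\varepsilon g$. Propositions 4 and 3(ii) provide, w.h.p., a set $D\subset\omega_N$ with $t(D)\le\Gamma(\omega_N)+\eta T^{3/2}$ such that $e:=e_N-\varepsilon g+s(D)$ satisfies
$$e\in\mathbb R^n,\qquad|P_{L_{z_N}}e|\le1/N\le\varepsilon/2,\qquad|e|^2\le T\le2rN\varepsilon .$$
Property 2(b) gives $N\Pi_{z_N}(e_N+s(D))\le CT$. Moreover $D\ne J_{z_N}$, because some $t_i$ exceeds $R$. This proves (12).

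It remains to write
$$\Gamma(\omega_N)=\frac{\pi^2\rho T^2}6-T\Big(\Lambda(\omega_N)-\frac{\pi^2\rho T}6\Big),$$
to apply Proposition 3(iii), and to substitute the value of $T$.

(ii) In case (F), take $D=\emptyset$. In case (M), let $j$ be the last coordinate of $e_N$, and let $D$ consist of the $|j|$ points of $\omega_N$ with smallest $|t_i|$ among those whose $t_i$ has the sign of $j$. Then $e'':=e_N+s(D)\in\mathbb R^n$.

Under $\Pr_0$ and for bounded $j$, such a set exists w.h.p. and $t(D)+|s(D)|$ is bounded in probability. Applying Proposition 3(ii) with arbitrary thresholds tending to infinity gives $t(D)+|e''|=O_P(1)$. Put $\varepsilon:=(1+|e''|)^2/(2rN)$. W.h.p. $|\varepsilon g|\le1$, and Property 2(b) applies to $e''-\varepsilon g$, since $L=\{0\}$. Hence $N\Pi_{z_N}(e'')=O_P(1)$, and (4) concludes the proof. $\square$

*Remark 1* Under $\Pr_0$, the expected number of sets with $t(D)\le E$ is $\sum_j(2\rho E)^j/(j!)^2=\exp((2+o(1))\sqrt{2\rho E})$, for $E\le R$ tending to infinity. Equating this to $N^d$ would give the constant $d^2/(8\rho)$. The true constant is larger by the factor $12/\pi^2$.

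*Remark 2* The passage from $\mathcal F(I)$ to $\mathcal H_m$ adds a variable to $h_N$ but does not add to $d$. The corresponding equation $|J|=m$ is integer valued, and satisfying it exactly costs only a power of $\log N$ in the count of Step 2.

## 5 A special case: random 0-1 programs

Let $G(x)=-x$, and let $S$ be the nonnegative orthant or the positive semidefinite cone. Then $A=S=S^+$, and the assumptions on $G$ in Subsection 2.2 hold. The dual problem is
$$\max\Big\{\sum_{i}\xi_ib_i:\ \sum_i\xi_ia_i-N\beta\in S,\ \ \xi\in\{0,1\}^N\Big\},\tag{13}$$
with the further condition $\sum_i\xi_i=m$ in case (M). In case (F), the exclusion of $\xi=0$ has w.h.p. no effect, because this choice corresponds to $t(D)>R$ in (4). By the minimax theorem, $\inf_{\hat A}h_N$ is the value of the relaxation of (13) to $\xi\in[0,1]^N$. So $\Delta_N$ is w.h.p. the integrality gap of (13).

**Corollary 1 (Random knapsack problems)** *Consider a 0-1 knapsack problem with $N$ items and a fixed number $n$ of constraints, each of capacity $\gamma N$, where $0<\gamma<1/2$. Let all profits and weights be independent and uniform on $[0,1]$. For an item with profit $b$ and weights $w_1,\dots,w_n$, define $\lambda>0$ by*
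$$\mathbb E[w_1;\ b>\lambda(w_1+\dots+w_n)]=\gamma .$$
*Then the integrality gap satisfies (1) with $d=n$ and $\rho=\Pr(w_1+\dots+w_n\le1/\lambda)$. For $n=1$, one has $\rho=\min\{1,\sqrt{6\gamma}\}$.*

*Proof.* Take $a=-w$ and $\beta=-\gamma(1,\dots,1)$ in case (F). The expectation above decreases continuously from $1/2$ to $0$, so $\lambda$ exists. By symmetry, $\nabla h$ vanishes at the interior point $\bar x=\lambda(1,\dots,1)$ of $A$, which gives (H3) with $d=n$.

Condition (H1) is clear. The function $q_{t,x}$ is the indicator of $\{w\in[0,1]^n:0\le t+\langle w,x\rangle\le1\}$. As $\bar x\ne0$, it is Lipschitz in $L^1$ near $(0,\bar x)$, which gives (H2) and the value of $\rho$.

For $n=1$, the equation for $\lambda$ reads $1/2-\lambda/3=\gamma$ if $\lambda\le1$, and $1/(6\lambda^2)=\gamma$ otherwise. Since $\rho=\min\{1,1/\lambda\}$, the last claim follows. $\square$

In the model of [11] with $1/6\le\gamma<1/2$, the gap is therefore asymptotic in probability to $\frac3{2\pi^2}\frac{\log^2N}N$.

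For the next result, let $\beta^+$ be the projection of $\beta$ onto $S$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\varphi_0:=\varphi(0)$ in case (F) and $\varphi_0:=\varphi(\Phi^{-1}(\alpha))$ in case (M). Matrices carry the trace inner product.

**Corollary 2 (Gaussian 0-1 linear and semidefinite programs)** *Let $(b,a)$ be standard Gaussian, in fixed dimension. Suppose that $|\beta^+|<\varphi_0$, that no coordinate (respectively, eigenvalue) of $\beta$ is zero, and that exactly $\ell\ge1$ of them are positive. Then the integrality gap of (13) satisfies (1) with*
$$\rho=\sqrt{\varphi_0^2-|\beta^+|^2},$$
*where $d=\ell$ for the orthant and $d=\ell(\ell+1)/2$ for the semidefinite cone.*

*Proof.* The variable $b+\langle a,x\rangle$ is centered Gaussian with variance $1+|x|^2$. So $h$, after minimization in its last variable in case (M), equals $\varphi_0\sqrt{1+|x|^2}-\langle\beta,x\rangle$. Its minimizer on $S$ and the corresponding normal vector are
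$$\bar x=\frac{\beta^+}{\sqrt{\varphi_0^2-|\beta^+|^2}},\qquad\bar u=\beta-\beta^+ .$$
Property 1 gives (H3) with the stated values of $d$. Conditions (H1) and (H2) hold for the Gaussian density, with $\rho=\varphi_0/\sqrt{1+|\bar x|^2}$. $\square$

*Remark 3* The bound of [2] is nonasymptotic and allows $n$ to grow, which Corollary 2 does not. In fixed dimension and under the assumptions of Corollary 2, the factor $n^{2.5}$ in that bound is replaced by an exact constant, proportional to the square of the number of binding constraints. For a semidefinite constraint, the factor $d^2$ grows like the fourth power of the rank of $\bar x$.
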